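# Existence and regularity of optimal regions supporting the Dirichlet boundary condition of the conductivity equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal choice of the region $G$ where the voltage potential is grounded on the boundary of a three-dimensional conductor. The objective is a general integral functional of the potential, with penalizations of the area of $G$ and of the length of its contour. The direct method does not apply: a cloud of tiny patches with bounded total contour acts as a Robin condition, so the penalized functional need not be lower semicontinuous. Under a constraint on the contour length, optimal regions may indeed fail to exist. We prove that the penalized problem nevertheless has a solution, for every objective and every positive weight of the contour, and that its minimizing sequences never homogenize. We also show that all the connected components of an optimal region are of class $\mathcal C^{1,\alpha}$, and that the contour of the $i$-th largest one has length at most $Ce^{-c\sqrt i}$. On a flat part of the boundary of a homogeneous conductor, there are finitely many components.

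**Contents.** 1. Introduction. 2. Setting of the problem and main results. 3. Preliminaries. 4. A relaxed version of the problem. 5. Optimality conditions and existence of an optimal region. 6. Regularity of the contour. 7. Separation of the small components. 8. Conclusion and perspectives.

## 1. Introduction

The placement of electrodes or heat sinks on the surface of a given body $\Omega$ leads to optimal design problems whose unknown is the region $G\subset\partial\Omega$ carrying a Dirichlet condition. Shape derivatives for such problems are calculated in [12], and the effect of a small change in the type of boundary condition is analyzed in [6, 7]. Bonnetier, Brito-Pacheco, Dapogny and Estevez [5] combine both kinds of sensitivity into a numerical method for problems of the form
$$\min_G\ J(G)+\ell\,\mathrm{Area}(G)+m\,\mathrm{Cont}(G),$$
where $\mathrm{Cont}(G)$ is the length of the contour of $G$. In their three-dimensional experiments, the designs obtained with $m=0$ develop fine branches that suggest homogenization, while those obtained with $m>0$ are simpler. This raises the question whether the contour penalization makes the problem well-posed.

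For bulk designs, a perimeter term is the classical remedy against homogenization. It restores compactness for mixtures of two conductors [2], and it yields regular optimal domains for Dirichlet energies and eigenvalues [13, 14]. The present situation is different. According to [5, 7], grounding a surface disk of radius $r$ changes $J$ by $4r\gamma up$ at first order, where $\gamma$ is the conductivity and $u,p$ are the state and adjoint functions. The contour of this disk costs $2\pi rm$, which is of the same order. Hence $n^2$ disks of radius $n^{-2}$ have a bounded contour and a non-negligible effect on the state. They produce a Robin condition in the limit [11], the boundary version of the "strange term" of Cioranescu and Murat [9]. Such terms are the usual cause of non-existence in Dirichlet shape optimization [8].

The closest earlier results that we know of concern flat charged drops, where perimeter and capacity have the same critical scaling. Muratov, Novaga and Ruffini [20] prove that minimizers exist up to a critical charge, and that beyond it they do not, because small drops escape to infinity. In a confining potential, they identify the relaxed energy and prove existence and density estimates below the threshold of lower semicontinuity [21]. The threshold in higher dimensions is found by Luo and Shi [18]. For boundary regions, Denzler [15] minimizes the first eigenvalue at fixed area, a problem in which fragmentation is unfavorable. Mazari and Privat [19] use second-order conditions to decide whether optimal bounded Robin coefficients are characteristic functions.

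In this article, we prove that optimal regions exist for every $m>0$, with no monotonicity, sign or smallness assumption on the objective, and we describe their structure. We first allow for clouds of infinitesimal patches, and then show that a cloud is never optimal. Up to logarithms, the mechanism is as follows for a cloud of unit density.

- An optimal cloud exactly pays for its contour at first order. Erasing it in a ball of radius $h$ therefore costs only $h^3$.
- The erased part carried a flux $h^2$, so the potential at the center of the ball rises by an amount of order $h$.
- A single disk of radius $r$ placed there now gains $rh$, with an error $r^2$. For $r=h^{3/2}$, the net gain is of order $h^{5/2}$.

The results are stated in Section 2, and Section 3 gathers tools from potential theory. A relaxed problem is solved in Section 4. In Section 5, the above mechanism is made rigorous for arbitrary clouds, which proves the existence theorem. Sections 6 and 7 deal with the regularity and the size of the components, and some open questions are listed in Section 8.

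## 2. Setting of the problem and main results

Let $\Omega\subset\mathbb R^3$ be a smooth bounded domain, with a positive conductivity $\gamma\in\mathcal C^\infty(\overline\Omega)$. We fix three smooth open subsets of $\partial\Omega$ with pairwise disjoint closures:

- a non-empty region $\Gamma_0$, which is always grounded;
- a possibly empty region $\Gamma_N$, where a flux $g\in L^\infty(\Gamma_N)$ is applied;
- a non-empty design region $D$.

Let $f\in L^\infty(\Omega)$. For a measurable set $G\subset D$, the state $u_G$ solves
$$\begin{cases}-\operatorname{div}(\gamma\nabla u_G)=f&\text{in }\Omega,\\ u_G=0&\text{on }\Gamma_0\cup G,\\ \gamma\,\partial_n u_G=g&\text{on }\Gamma_N,\\ \gamma\,\partial_n u_G=0&\text{on the rest of }\partial\Omega,\end{cases}\tag{2.1}$$
in the space of $H^1(\Omega)$ functions whose trace vanishes a.e. on $\Gamma_0\cup G$.

Let $j(x,s)$ be measurable in $x\in\Omega$ and of class $\mathcal C^2$ in $s\in\mathbb R$. We assume that $j$ and its $s$-derivatives $j',j''$ are bounded on bounded sets. The adjoint state $p_G$ solves (2.1) with data $(-j'(\cdot,u_G),0)$ in place of $(f,g)$. For $\ell\ge0$ and $m>0$, we consider
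$$\min_{G\subset D}F(G),\qquad F(G)=J(G)+\ell\,\mathrm{Area}(G)+m\,\mathrm{Cont}(G),\qquad J(G)=\int_\Omega j(x,u_G)\,dx,\tag{$\mathcal P$}$$
where $\mathrm{Cont}(G)$ is the De Giorgi perimeter of $G$ in the surface $\partial\Omega$. We speak of the *flat case* when, near $\overline D$, the conductivity is constant and $\partial\Omega$ is locally planar.

**Theorem 2.1.** *Problem $(\mathcal P)$ has a solution. Moreover, every minimizing sequence has a subsequence $G_n$ which converges to a solution $G$ in the following sense:*
$$\mathrm{Area}(G_n\triangle G)\to0,\qquad \mathrm{Cont}(G_n)\to\mathrm{Cont}(G),\qquad u_{G_n}\to u_G\ \text{ strongly in }H^1(\Omega).$$

**Theorem 2.2.** *Up to a negligible set, every solution $G$ of $(\mathcal P)$ is open and has the following properties.*

*(i) Each connected component of $G$ is at positive distance from the rest of $G$. It is bounded by finitely many disjoint closed curves of class $\mathcal C^{1,\alpha}$, for some $\alpha>0$. The lengths of all these curves add up to $\mathrm{Cont}(G)$.*

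*(ii) Every point of $\overline D$ is a Lebesgue point of $u_G$ and $p_G$, and $4\gamma u_Gp_G\ge-2\pi m$ on $\overline D$. Equality holds wherever components of $G$ accumulate.*

*(iii) There are constants $C,c>0$, depending on $G$, such that the components $G_i$, ordered by decreasing contour, satisfy $\mathrm{Cont}(G_i)\le Ce^{-c\sqrt i}$. In the flat case, there are finitely many components.*

The next statement shows that Theorem 2.1 cannot be deduced from a mere bound on the contour.

**Proposition 2.3.** *Let $f=1$ and $g=0$.*

*(i) If $j(x,s)=s$ and $m$ is small, then $F$ is not lower semicontinuous for the $L^1$ convergence of sets.*

*(ii) There are $u_*\in L^\infty(\Omega)$ and $M>0$ such that $\int_\Omega|u_G-u_*|^2dx$ has no minimizer among the sets $G\subset D$ with $\mathrm{Cont}(G)\le M$.*

**Remark 2.4.** A smooth inhomogeneous condition $u=u_{\rm in}$ on $\Gamma_0\cup G$ reduces to (2.1) by subtracting an extension of $u_{\rm in}$ with zero normal derivative. If $f=0$ and $g=0$, the dissipated power $\int_\Omega\gamma|\nabla u|^2dx=-\int_\Omega u\operatorname{div}(\gamma\nabla u_{\rm in})\,dx$ and its opposite are then admissible objectives. This covers the anode–cathode problem of [5, Section 7.3] on a smooth domain, when both electrodes have the same weights and are confined to separate zones.

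**Notation.**

- We write $|E|$ and $P(E)$ for the area and contour of $E\subset\partial\Omega$, and $P(E;B)$ for the contour inside $B$. The reduced boundary is $\partial^*E$. The sets of points of density $0$ and $1$ are $E^{(0)}$ and $E^{(1)}$.
- $B_r(x)$ is the open ball of $\mathbb R^3$. The letter $U$ always denotes a finite union of small balls centered on $\overline D$.
- The restriction of a measure $\sigma$ to a set $A$ is $\sigma_A$.
- We set $L(r)=1$ in the flat case, and $L(r)=\log(1/r)$ otherwise.
- The function
$$k(x)=\frac{\pi m}{2\gamma(x)}$$
is the price of one unit of capacity when it is realized by small disks.

## 3. Preliminaries

This section recalls standard facts about potentials and sets of finite perimeter, for which we refer to [1, 3, 17]. We then introduce generalized regions and establish the properties of their fluxes.

### 3.1. The Green's function of the background problem

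Let $V$ be the space of $H^1(\Omega)$ functions vanishing on $\Gamma_0$, with inner product $\langle u,v\rangle=\int_\Omega\gamma\nabla u\cdot\nabla v\,dx$. Its elements are identified with their quasi-continuous representatives, which are defined outside a polar set. Sets of $\sigma$-finite length are polar. Quasi-every point of $\partial\Omega$ is a Lebesgue point of the trace of $v\in V$. Hence, if $v=0$ a.e. on $G$, then $v=0$ quasi-everywhere on $G^{(1)}$.

Let $N(x,y)$ be the Green's function of (2.1) for $G=\emptyset$. There is a neighborhood $\mathcal O$ of $\overline D$ in $\overline\Omega$ such that, for $x\in\mathcal O$ and $y\in\mathcal O\cap\partial\Omega$,
$$\frac c{|x-y|}\le N(x,y)\le\frac C{|x-y|},\qquad|\nabla_xN(x,y)|\le\frac C{|x-y|^2}.\tag{3.1}$$
The bounds $0\le N\le C/|x-y|$ hold for all $x\in\Omega$. For nearby points $x,y\in\mathcal O\cap\partial\Omega$,
$$N(x,y)=\frac1{2\pi\gamma(x)|x-y|}+O\big(L(|x-y|)\big).\tag{3.2}$$
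In the flat case, this follows from the method of images. In general, it is [23, Proposition 1.1] for the metric $\gamma^2dx^2$, since $N$ differs from the Neumann function by a smooth term near $\overline D$.

Let $\mathcal M$ be the set of finite signed measures $\sigma$ on $\overline D$ such that $N|\sigma|$ is bounded, where $N\sigma(x)=\int N(x,y)\,d\sigma(y)$. By Fatou's lemma, a bound a.e. in $\Omega$ is enough. Such measures do not charge polar sets, $N\sigma$ belongs to $V$, and
$$\langle N\sigma,v\rangle=\int v\,d\sigma\quad(v\in V),\qquad\|N\sigma\|_{L^2(\Omega)}\le C|\sigma|(\overline D).$$
By (3.1) and dominated convergence, *every* point $x\in\overline D$ is a Lebesgue point of $N\sigma$ relative to $\Omega$, and $|\sigma|(B_r(x))=o(r)$.

A *background solution* is a solution of (2.1) with $G=\emptyset$ and arbitrary bounded data. It is bounded, and of class $\mathcal C^1$ near $\overline D$. A *potential* is the sum of a background solution and of a function $N\nu$ with $\nu\in\mathcal M$. It is called *positive* if the data and $\nu$ are non-negative. Every potential is a difference of positive ones. An inequality between potentials that holds a.e. in $\Omega$ holds at every point of $\overline D$.

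### 3.2. Capacity and contour

If $G$ has finite perimeter, the complement of $G^{(0)}\cup G^{(1)}$ in $\partial\Omega$ has finite length. For $x\in\partial\Omega$ and a.e. small $r$, the ball $B=B_r(x)$ satisfies
$$P(G\cap B)=P(G;B)+\mathcal H^1(G\cap\partial B),\qquad P(G)-P(G\setminus B)=P(G\cap B)-2\mathcal H^1(G\cap\partial B).\tag{3.3}$$
For a.e. $r$ such that $\partial B$ misses $\partial^*G$, the section $G\cap\partial B$ is either negligible or full in the curve $\partial\Omega\cap\partial B$. Therefore:
$$\text{if }x\in G^{(0)}\text{ and }P(G;B_r(x))=o(r),\text{ then }\{r:\mathcal H^1(G\cap\partial B_r(x))=0\}\text{ has density }1\text{ at }0.\tag{3.4}$$
The condition $P(G;B_r(x))=o(r)$ holds outside a set of $\sigma$-finite length.

For a subset $E$ of $\partial\Omega$ near $\overline D$, let
$$\mathrm{Cap}(E)=\min\{\langle v,v\rangle:\ v\in V,\ v\ge1\text{ a.e. on }E\}.$$
This quantity is countably subadditive, and lower semicontinuous for the $L^1$ convergence of sets. The minimizer $\chi_E$ takes values in $[0,1]$. It equals $N\nu_E$ for a non-negative measure $\nu_E$ on $\overline E$ of mass $\mathrm{Cap}(E)$.

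We use the following sharp inequality. If $K\subset\mathbb R^2$ is a smooth compact set and $\nu$ is a probability measure on $K$, then
$$\iint\frac{d\nu(y)\,d\nu(y')}{|y-y'|}\ge\frac{\pi^2}{P(K)},\tag{3.5}$$
with equality for the equilibrium measure of a disk. It is due to Novaga and Ruffini [22, Corollary 3.2] for convex sets; see [20, Corollary 2.3] or [18, Proposition 2.1] for the general case.

**Lemma 3.1.** *Let $x\in\overline D$ and let $r$ be small.*

*(i) Every set $E\subset D\cap B_r(x)$ satisfies $k(x)\mathrm{Cap}(E)\le(1+CrL(r))\,mP(E)$.*

*(ii) There is a surface disk $\omega_{x,r}\subset D\cap B_{3r}(x)$ such that $\mathrm{Cap}(\omega_{x,r})\ge cr$ and*
$$k(x)\mathrm{Cap}(\omega_{x,r})\ge mP(\omega_{x,r})-Cr^2L(r).$$

*Proof.* (i) By approximation and lower semicontinuity, we may assume that $E$ is smooth and contained in $B_{2r}(x)$. The projection onto the tangent plane at $x$ changes lengths by a factor $1+O(r^2)$. Hence (3.2) and (3.5) give
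$$\mathrm{Cap}(E)=\iint N\,d\nu_E\,d\nu_E\ge\frac{1-CrL(r)}{2\pi\gamma(x)}\,\frac{\pi^2\,\mathrm{Cap}(E)^2}{P(E)}.$$

(ii) Choose $y\in D$ with $|y-x|\le3r/2$, at distance at least $5r/4$ from $\partial D$. Let $\omega_{x,r}$ be the lift to $\partial\Omega$ of the disk of radius $r$ centered at $y$ in the tangent plane, and let $\nu$ be the lift of its equilibrium probability measure. By (3.2) and the equality case in (3.5),
$$1=\Big(\int\chi_{\omega_{x,r}}\,d\nu\Big)^2\le\mathrm{Cap}(\omega_{x,r})\iint N\,d\nu\,d\nu\le\mathrm{Cap}(\omega_{x,r})\,\frac{1+CrL(r)}{4\gamma(x)r}.$$
We conclude since $P(\omega_{x,r})=2\pi r+O(r^3)$. ∎

### 3.3. Generalized regions and their fluxes

A *generalized region* is a pair $X=(G,\mu)$, where $G\subset D$ has finite perimeter and $\mu$ is a finite non-negative measure on $\overline D$ that does not charge polar sets. The measure $\mu$ is the Robin coefficient of a cloud. We identify $G$ with $(G,0)$, and we set
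$$V_X=\{v\in V\cap L^2(\mu):v=0\text{ a.e. on }G\},\qquad\langle u,v\rangle_X=\langle u,v\rangle+\int uv\,d\mu.$$
For $\phi\in V$, let $R_X\phi\in V_X$ solve $\langle R_X\phi,v\rangle_X=\langle\phi,v\rangle$ for all $v\in V_X$. The operator $R_X$ is symmetric on $V$ and has norm at most $1$. The state of $X$ is $u_X=R_Xu^0$, where $u^0=u_\emptyset$.

We denote by $X^U=(G\setminus U,\mu_{U^c})$ the generalized region obtained by erasing $X$ inside $U$.

**Lemma 3.2.** *Let $\phi$ be a potential and $w=R_X\phi$. Then $w=\phi-N\sigma$ for a unique $\sigma\in\mathcal M$, called the flux of $w$. Set*
$$w^U=R_{X^U}\phi,\qquad\overline w^U=w+N\sigma_U=\phi-N\sigma_{U^c}.$$

*(i) If $\phi$ is positive, then $w\ge0$ and $\sigma\ge0$. If moreover $\phi=N\nu$, then $\sigma(\overline D)\le\nu(\overline D)$.*

*(ii) If $O$ is open and $v\in V$ is bounded and vanishes a.e. on $G\cap O$, then $v\sigma=vw\mu$ in $O$. In particular, $\sigma$ is supported in $\overline G\cup\operatorname{supp}\mu$.*

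*(iii) One has $w^U=w+R_{X^U}N\sigma_U=\overline w^U-N\beta$, where $\beta$ is the flux of $R_{X^U}N\sigma_U$.*

*(iv) If $\sigma_U\ge0$, then $w\le w^U\le\overline w^U$. If moreover $x\in\overline D$ and $B_h(x)\subset U$, then*
$$\overline w^U(x)\le w^U(x)+\frac{C\sigma(U)}h,\qquad w^U(x)\ge w(x)+\frac{\sigma(B_{\kappa h}(x))}h,$$
*where $C$ and $\kappa\in(0,1)$ depend only on the constants in (3.1).*

*(v) If $\sigma_U\ge0$ and $\overline w^U\le A$ holds $\sigma_U$-a.e. for some $A\ge0$, then*
$$\sigma(U)\le A\big(\mathrm{Cap}(G\cap U)+\mu(U)\big).$$

*Proof.* (i) Let $\phi$ be positive. Testing with the negative part $w^-$ shows that $w\ge0$. Let $\psi\in V$ be bounded and non-negative. We split it into $\psi\min(nw,1)$, which belongs to $V_X$, and $\psi(1-nw)^+$. After dropping two non-negative terms, we obtain
$$\langle\phi-w,\psi\rangle\ge\langle\phi,\psi(1-nw)^+\rangle-\int_\Omega\gamma(1-nw)^+\nabla w\cdot\nabla\psi\,dx.\tag{3.6}$$
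The first term is non-negative. The second tends to $0$ as $n\to\infty$, because $\nabla w=0$ a.e. on $\{w=0\}$.

Thus $\langle\phi-w,\cdot\rangle$ is a non-negative functional, and it vanishes on functions that are zero near $\overline D$. It is therefore a non-negative measure $\sigma$ on $\overline D$, and $N\sigma=\phi-w\le\phi$ is bounded. The existence of the flux for a general potential follows by linearity. If $\phi=N\nu$, then $\nu(\overline D)-\sigma(\overline D)=\langle\chi_D,w\rangle\ge0$.

(ii) Test the equation of $w$ with $\psi v$, where $\psi\in\mathcal C^\infty_c(O)$.

(iii) The set $\partial U\cap\partial\Omega$ is polar. By (ii), every bounded $v\in V_{X^U}$ satisfies
$$\langle\phi-w,v\rangle=\int_Uv\,d\sigma+\int_{U^c}vw\,d\mu.$$
Such functions are dense in $V_{X^U}$, so $w=R_{X^U}(\phi-N\sigma_U)$.

(iv) By (i) and (ii), the measure $\beta$ in (iii) is non-negative, is supported outside $U$, and has mass at most $\sigma(U)$. Also $R_{X^U}N\sigma_U\ge0$. This proves all the inequalities but the last one. With $B=B_{\kappa h}(x)$, the same facts give
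$$w^U(x)-w(x)\ge R_{X^U}N\sigma_B(x)\ge\Big(\frac c{\kappa h}-\frac Ch\Big)\sigma(B),$$
and we take $\kappa$ small.

(v) Let $\chi=\chi_{G\cap U}$. By (ii), applied to $\chi_D-\chi$, and by the Cauchy–Schwarz inequality,
$$\sigma(U)=\langle N\sigma_U,\chi\rangle+\int_U(1-\chi)w\,d\mu\le\Big(\langle N\sigma_U,N\sigma_U\rangle+\int_Uw^2d\mu\Big)^{1/2}\big(\mathrm{Cap}(G\cap U)+\mu(U)\big)^{1/2}.$$
Since $w\sigma=w^2\mu$, the first bracket equals $\int_U\overline w^Ud\sigma$, which is at most $A\sigma(U)$. ∎

### 3.4. A local sign property

Our states may change sign, and they are not known to be continuous. The next lemma remedies this. Its proof adapts a barrier argument from the theory of thin obstacles [4].

**Lemma 3.3.** *Let $\phi$ be a background solution and $w=R_X\phi$. If $x\in\overline D$ and $w(x)>0$, then $w$ and its flux are non-negative in a neighborhood of $x$.*

*Proof.* Let $f_\phi$ be the source term of $\phi$. Test the equation with $\psi\min(nw^-,1)$, where $\psi\ge0$ is supported near $x$, and let $n\to\infty$. This gives $\langle w^-,\psi\rangle\le\int_\Omega|f_\phi|\psi\,dx$, so $w^-$ is a subsolution of the Neumann problem.

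Recall that $x$ is a Lebesgue point of $w$. The local maximum principle ([16, Theorem 8.17], after flattening and reflection) and interior estimates show that, for small $s$,
$$w\ge-\tfrac1{64}w(x)\ \text{ in }\Omega\cap B_{2s}(x),\qquad w\ge\tfrac12w(x)\ \text{ where in addition }\operatorname{dist}(\cdot,\partial\Omega)\ge s/4.$$
Let $\hat\xi$ denote the projection of $\xi$ onto $\partial\Omega$. For $y\in\partial\Omega\cap B_{s/2}(x)$, define
$$b(\xi)=\frac{w(x)}{2s^2}\big(3|\xi-\hat\xi|^2-|\hat\xi-y|^2\big)\quad\text{on }Q=\{\xi\in\Omega:|\xi-\hat\xi|<s/2,\ |\hat\xi-y|<s/2\}.$$
For small $s$, one has $\operatorname{div}(\gamma\nabla b)\ge\|f_\phi\|_\infty$ in $Q$. Moreover $b\le0$ and $\partial_nb=0$ on $\partial\Omega$, while $b<w$ near $\partial Q\cap\Omega$.

Hence $\psi=(b-w)^+\mathbf 1_Q$ belongs to $V_X$, and $w\psi\le0$ on $\partial\Omega$. It follows that $\langle\psi,\psi\rangle=\langle b-w,\psi\rangle\le0$, so $w\ge b$ in $Q$. In particular, $w>0$ on the normal segment issued from $y$. As $y$ is arbitrary, $w>0$ in $\Omega$ near $x$.

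Inequality (3.6) now holds for $\psi\ge0$ supported near $x$. Its first term on the right is $\int_\Omega f_\phi\psi(1-nw)^+dx$, which tends to $0$. So the flux is non-negative near $x$. ∎

## 4. A relaxed version of the problem

We extend $F$ to generalized regions by
$$F(X)=\int_\Omega j(x,u_X)\,dx+\ell|G|+\lambda_X(\overline D),\qquad\lambda_X=m\,\mathcal H^1_{\partial^*G}+k\mu.$$
All the states are uniformly bounded by Lemma 3.2 (i). The next result therefore implies that $F$ has a minimizer among generalized regions.

**Proposition 4.1.** *Let $X_n=(G_n,\mu_n)$ be generalized regions such that $\lambda_{X_n}(\overline D)$ is bounded. There are a subsequence and a generalized region $X=(G,\mu)$ such that*
$$|G_n\triangle G|\to0,\qquad u_{X_n}\rightharpoonup u_X\ \text{ in }V,\qquad\lambda_X(\overline D)\le\liminf_n\lambda_{X_n}(\overline D).$$

*Proof.* Let $t^0$ be the background solution with data $(|f|,|g|)$. Set $u_n=u_{X_n}$ and $t_n=R_{X_n}t^0$, with fluxes $\sigma_n$ and $\rho_n$. Since $t^0\pm u^0$ are positive potentials, $|\sigma_n|\le\rho_n$. The masses $\rho_n(\overline D)=\langle t^0-t_n,\chi_D\rangle$ are bounded.

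Along a subsequence, $G_n\to G$ in $L^1$, the functions $u_n,t_n$ converge weakly in $V$ to $u,t$, and the measures $\sigma_n,\rho_n,\lambda_{X_n}$ converge weakly to $\sigma,\rho,\lambda$. Then
$$u=u^0-N\sigma,\qquad t=t^0-N\rho\ge0,\qquad|\sigma|\le\rho,\qquad\lambda\ge m\,\mathcal H^1_{\partial^*G}.$$
In particular $\sigma,\rho\in\mathcal M$. By compactness of the trace, $u=0$ a.e. on $G$.

*Step 1: We prove that $t\sigma=u\rho$.* We use the cross-testing argument of Dal Maso and Garroni [10]. Lemma 3.2 (ii) gives $t_n\sigma_n=u_n\rho_n$. Thus, for smooth $\psi$,
$$0=\int\psi t_n\,d\sigma_n-\int\psi u_n\,d\rho_n=\langle u^0,\psi t_n\rangle-\langle t^0,\psi u_n\rangle-\int_\Omega\gamma(t_n\nabla u_n-u_n\nabla t_n)\cdot\nabla\psi\,dx.$$
The right-hand side converges to the same expression in $u,t$, which equals $\int\psi t\,d\sigma-\int\psi u\,d\rho$.

*Step 2: We compare $\rho$ and $\lambda$ on $G^{(0)}$.* Fix a point $x\in\overline D$ satisfying the assumptions of (3.4), as does $\rho$-a.e. point of $G^{(0)}$. Let $\eta>0$. Choose a continuous function $\zeta$ with values in $[0,1]$, vanishing near $x$, such that $t^0(x)-N(\zeta\rho)(x)\le t(x)+\eta$.

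The functions $N(\zeta\rho_n)$ converge uniformly near $x$. Hence, for small $r$ and large $n$, we have on $B=B_r(x)$
$$\overline{t_n}^{\,B}\le t^0-N(\zeta\rho_n)\le t(x)+2\eta.$$
Lemmas 3.2 (v) and 3.1 (i), together with (3.3), give for a.e. small $r$
$$k(x)\rho_n(B)\le(t(x)+2\eta)(1+CrL(r))\big(\lambda_{X_n}(B)+m\mathcal H^1(G_n\cap\partial B)\big).$$
By the coarea formula and Fatou's lemma, $\liminf_n\mathcal H^1((G_n\triangle G)\cap\partial B)=0$ for a.e. $r$. In view of (3.4), there are arbitrarily small radii such that
$$k(x)\rho(B)\le(t(x)+2\eta)(1+CrL(r))\,\lambda(B).$$
The Besicovitch differentiation theorem yields $k\le t\,d\lambda/d\rho$ at $\rho$-a.e. point of $G^{(0)}$. In particular, $t>0$ at these points.

*Step 3: We identify the limit.* Let $\mu=t^{-1}\rho_{G^{(0)}}$ and $X=(G,\mu)$. By Step 2, $k\mu\le\lambda_{G^{(0)}}$, whence $\lambda_X\le\lambda$. By Step 1, $\sigma=u\mu$ on $G^{(0)}$. Every $v\in V_X$ vanishes quasi-everywhere on $\partial\Omega\setminus G^{(0)}$, so
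$$\langle u^0-u,v\rangle=\int v\,d\sigma=\int uv\,d\mu.$$
Since $u\in V_X$, this means that $u=u_X$. ∎

*Proof of Proposition 2.3.* Let $G_n\subset D$ be the union of $n^2$ surface disks of radius $n^{-2}$, centered on a grid whose step is of order $1/n$. Then $M=\sup_nP(G_n)$ is finite and $|G_n|\to0$. By (3.1), the normalized area measures of the sets $G_n$ have uniformly bounded potentials, so $\mathrm{Cap}(G_n)\ge c$. As $u^0\ge c$ on $D$,
$$\int_\Omega(u^0-u_{G_n})\,dx=\langle u^0-u_{G_n},u^0-u_{G_n}\rangle\ge c_0>0.$$
This proves (i) for $m<c_0/M$.

By Proposition 4.1, a subsequence of $u_{G_n}$ converges in $L^2(\Omega)$ to some $u_*=u_{(\emptyset,\mu)}\ne u^0$. The infimum in (ii) is therefore $0$. The flux of $u_*$ is $\sigma=u_*\mu\ne0$. If $u_*=u_G$ for some $G$, Lemma 3.2 (ii) would give $u_*\sigma=0$, and so $\sigma=0$. Hence the infimum is not attained. ∎

## 5. Optimality conditions and existence of an optimal region

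From now on, $X=(G,\mu)$ is a minimizer of $F$ among generalized regions. We compare it with regions obtained by erasing a part of $X$ and inserting a disk.

Let $q^0$ and $t^0$ be the background solutions with respective data
$$\big(j'(\cdot,u_X),\,0\big)\qquad\text{and}\qquad\big(|f|+|j'(\cdot,u_X)|,\,|g|\big).$$
We denote by $u,q,t$ the images of $u^0,q^0,t^0$ under $R_X$, and by $\sigma,\tau,\rho$ their fluxes. Thus $q$ is the opposite of the adjoint state. By Lemma 3.2 (i),
$$|u|,|q|\le t\le C,\qquad|\sigma|,|\tau|\le\rho.$$
The same inequalities hold for $u^U,q^U,t^U$ and their fluxes $\sigma^U,\tau^U,\rho^U$. Finally, set
$$e=uq-k,\qquad e^U=u^Uq^U-k.$$
Formally, $4\gamma r\,e(x)$ is the first-order gain from adding a disk of radius $r$ at $x$.

### 5.1. The comparison inequality

Let $\Delta(U)=\lambda_X(\overline D)-\lambda_{X^U}(\overline D)$. For a suitable constant $C_0$, the cost of erasing $X$ in $U$ will be bounded by
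$$\mathcal B(U)=\int_Uq^Ud\sigma-\Delta(U)+C_0\,\rho(U)^2.$$

**Lemma 5.1.** *If $C_0$ is large enough, then $\mathcal B(U)\ge0$ for all $U$. Assume in addition that $x\in\overline D$, that $r$ is small, and that $X^U$ has no part in $B_{8r}(x)$. Then*
$$c\,r\,e^U(x)\le\mathcal B(U)+Cr^2\big(L(r)+\Lambda^U(x)\big),\qquad\text{where }\Lambda^U(x)=\int\frac{d\rho^U(y)}{|y-x|^2}.\tag{5.1}$$

*Proof.* For any generalized region $Y$, Taylor's formula gives
$$\int_\Omega\big(j(x,u_Y)-j(x,u)\big)dx\le\langle q^0,u_Y-u\rangle+C\|u_Y-u\|^2_{L^2(\Omega)}.\tag{5.2}$$
By Lemma 3.2 (iii) and the symmetry of $R_{X^U}$,
$$\langle q^0,u^U-u\rangle=\int_Uq^Ud\sigma,\qquad\|u^U-u\|_{L^2(\Omega)}\le\|N\rho_U\|_{L^2(\Omega)}\le C\rho(U).\tag{5.3}$$
The inequality $F(X^U)\ge F(X)$ thus implies $\mathcal B(U)\ge0$.

To prove (5.1), we may assume that $e^U(x)\ge0$. Let $Y$ be obtained by adding $\omega=\omega_{x,r}$ to $X^U$. Let $\Pi$ be the orthogonal projection of $V_{X^U}$ onto the orthogonal complement of $V_Y$. Then $u_Y=u^U-\Pi u^U$. The function $\Pi v$ equals $v$ on $\omega$ and depends only on the trace of $v$ on $\omega$.

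Let $M=\|u^U\|_\infty$. Testing with $(\pm\Pi u^U-M\chi_\omega)^+\in V_Y$ shows that $|\Pi u^U|\le M\chi_\omega$. Hence
$$\|\Pi u^U\|_{L^2(\Omega)}\le C\,\mathrm{Cap}(\omega)\le Cr.$$

Let $\psi$ be a standard cut-off function between $B_{3r}(x)$ and $B_{4r}(x)$, and let $\Lambda=1+\Lambda^U(x)$. In $\Omega\cap B_{4r}(x)$, the gradients of $u^U$ and $q^U$ are bounded by $C\Lambda$. Therefore
$$\|\Pi u^U-u^U(x)\Pi\psi\|_{X^U}\le\|\psi(u^U-u^U(x))\|_{X^U}\le Cr^{3/2}\Lambda,$$
and likewise for $q^U$. Moreover $\mathrm{Cap}(\omega)\le\|\Pi\psi\|_{X^U}^2\le Cr$, and $r\Lambda\le C$ because $N\rho^U$ is bounded. Using Lemma 3.1 (ii), we obtain
$$\begin{aligned}\langle q^0,\Pi u^U\rangle=\langle\Pi q^U,\Pi u^U\rangle_{X^U}&\ge u^U(x)q^U(x)\,\mathrm{Cap}(\omega)-Cr^2\Lambda\\&\ge mP(\omega)+c\,r\,e^U(x)-Cr^2(L(r)+\Lambda).\end{aligned}$$
We insert these estimates and (5.3) into (5.2). Since $|\omega|\le Cr^2$, the inequality $F(Y)\ge F(X)$ gives (5.1). ∎

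### 5.2. Decay of the flux at critical points

For $x\in\overline D$ and small $h$, we introduce
$$\varepsilon_x(h)=h\int_h^1\Big(1+\frac{\rho(B_s(x))}{s^2}\Big)\frac{ds}s.$$
This quantity is at least $h\log(1/h)$. It tends to $0$ with $h$, because $\rho(B_s(x))=o(s)$. By Fubini's theorem and by differentiation,
$$\frac{\rho(B_{4h}(x))}h+h\int_{|y-x|\ge h}\frac{d\rho(y)}{|y-x|^2}\le C\varepsilon_x(h),\tag{5.4}$$
$$h\,\varepsilon_x'(h)=\varepsilon_x(h)-h-\frac{\rho(B_h(x))}h\quad\text{for a.e. }h.\tag{5.5}$$
From (3.1) and (5.4), each $w\in\{u,q,t\}$ satisfies
$$\big|\overline w^{B_{4h}(x)}(y)-\overline w^{B_{4h}(x)}(x)\big|\le C\varepsilon_x(h)\quad\text{for }y\in\overline D\cap B_{2h}(x).\tag{5.6}$$
We also note that, for any $E\subset D$ and any ball $B$,
$$\int_EN\rho_B\,ds\le C|E|^{1/2}\rho(B).\tag{5.7}$$

The following proposition is the core of the article.

**Proposition 5.2.** *Let $x\in\overline D$ satisfy $e(x)\ge0$. Then $e(x)=0$, $x\in G^{(0)}$, and, as $h\to0$,*
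$$\rho(B_h(x))=o(h^2),\qquad P(G;B_h(x))=o(h).$$

*Proof.* All balls are centered at $x$, constants may depend on $x$, and we write $\varepsilon=\varepsilon_x(h)$. Changing the signs of both $u^0$ and $q^0$ does not affect Lemma 5.1. We may thus assume that $u(x)>0$ and $q(x)>0$. Lemma 3.3, applied to $u-ct$ and $q-ct$ for small $c>0$, shows that
$$\sigma\ge c\rho\quad\text{and}\quad\tau\ge c\rho\quad\text{near }x.\tag{5.8}$$

*Step 1: We choose the ball to be erased.* At a.e. point of $G\cap B_{2h}$, one has $u=0$, so (5.6) gives
$$N\sigma_{B_{4h}}=\overline u^{B_{4h}}\ge u(x)-C\varepsilon\ge u(x)/2.$$
By (5.7) and (5.4), it follows that $|G\cap B_{2h}|\le Ch^2\varepsilon^2$. In particular, $x\in G^{(0)}$. By the coarea formula, there is $h'\in(h,2h)$ such that $U=B_{h'}$ satisfies (3.3) and
$$\mathcal H^1(G\cap\partial U)\le Ch\varepsilon^2.$$

*Step 2: We show that erasing makes the center a favorable site.* Lemma 3.2 (iv) and (5.8) yield
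$$e^U(x)\ge e(x)+c\,\frac{\rho(B_{\kappa h})}h\ge0.\tag{5.9}$$

*Step 3: We estimate the cost of erasing.* By (5.6), (5.4) and Lemma 3.2 (iv), we have on $\overline D\cap U$
$$\overline u^U\le\overline u^{B_{4h}}\le\overline u^{B_{4h}}(x)+C\varepsilon\le\overline u^U(x)+C\varepsilon\le A:=u^U(x)+C\varepsilon.$$
In the same way, $q^U\le\overline q^U\le A':=q^U(x)+C\varepsilon$ there. Lemmas 3.2 (v) and 3.1 (i), with (3.3) and Step 1, give
$$\Delta(U)\ge mP(G\cap U)+\int_Uk\,d\mu-Ch\varepsilon^2\ge(k(x)-C\varepsilon)\frac{\sigma(U)}A-Ch\varepsilon^2.\tag{5.10}$$
Since $A\ge u(x)$ and $\sigma(U)\le\rho(U)\le Ch\varepsilon$, we deduce that
$$\mathcal B(U)\le\frac{\sigma(U)}A\big(AA'-k(x)+C\varepsilon\big)+Ch\varepsilon^2\le Ch\varepsilon\big(e^U(x)+\varepsilon\big).$$
Also, $\mathcal B(U)\ge0$ and the first inequality in (5.10) imply $P(G;B_h)\le Ch\varepsilon=o(h)$.

*Step 4: We insert a disk.* Apply (5.1) with $r=h\sqrt\varepsilon$. By Lemma 3.2 (i)–(iii), $\rho^U$ is the sum of $\rho_{U^c}$ and of a measure supported outside $U$ with mass at most $\rho(U)$. Hence $\Lambda^U(x)\le C\varepsilon/h$. Since $r\ge h^{3/2}$, we also have $L(r)\le C\varepsilon/h$. Thus
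$$c\,h\sqrt\varepsilon\,e^U(x)\le Ch\varepsilon\,e^U(x)+Ch\varepsilon^2.$$
For small $h$, this gives $e^U(x)\le C\varepsilon^{3/2}$.

*Step 5: We conclude with a differential inequality.* Comparing with (5.9), we find that $e(x)=0$ and $\rho(B_{\kappa h})\le Ch\,\varepsilon_x(h)^{3/2}$. As $\varepsilon_x(h)/h$ is decreasing, it follows that
$$\rho(B_h)\le Ch\,\varepsilon_x(h)^{3/2}\quad\text{for all small }h.$$
Since $h=o(\varepsilon_x(h))$, identity (5.5) now gives $h\varepsilon_x'\ge\frac34\varepsilon_x$ near $0$. Hence $\varepsilon_x(h)\le Ch^{3/4}$, and $\rho(B_h)\le Ch^{17/8}$. ∎

A measure with zero two-dimensional density at every point of a Borel subset of $\partial\Omega$ does not charge this subset [3, Theorem 2.56]. We have therefore proved that
$$e\le0\ \text{ on }\overline D,\qquad\rho(\{e=0\})=0.\tag{5.11}$$

### 5.3. Proof of Theorem 2.1

Let $E=\{e<0\}$, and let $X_s=(G,\mu-s\mu_E)$ for $0<s<1/2$. Its state $u_s$ satisfies
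$$\langle u_s-u,v\rangle_X=s\int_Eu_sv\,d\mu\quad\text{for all }v\in V_X.$$
Hence $\|u_s-u\|_X\le Cs$, and
$$\langle q^0,u_s-u\rangle=\langle q,u_s-u\rangle_X=s\int_Euq\,d\mu+O(s^2).$$
By (5.2),
$$0\le F(X_s)-F(X)\le s\int_Ee\,d\mu+O(s^2),$$
so $\mu(E)=0$. On the other hand, $t\rho=t^2\mu$ by Lemma 3.2 (ii), and $t\ge|u|>0$ on $\{e=0\}$. Thus (5.11) gives $\mu(\{e=0\})=0$, and finally $\mu=0$.

Every minimizer among generalized regions is therefore a true region. Such a minimizer exists by Section 4, so $(\mathcal P)$ has a solution and both problems have the same minimum value.

Now let $G_n$ be a minimizing sequence for $(\mathcal P)$. The limit supplied by Proposition 4.1 is a minimizer, hence a true region $G$. Since $F(G_n)\to F(G)$, $J(G_n)\to J(G)$ and $|G_n|\to|G|$, we have $P(G_n)\to P(G)$. Moreover,
$$\langle u_{G_n},u_{G_n}\rangle=\langle u^0,u_{G_n}\rangle\to\langle u^0,u_G\rangle=\langle u_G,u_G\rangle,$$
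so the states converge strongly. ∎

## 6. Regularity of the contour

Let $G$ be any solution of $(\mathcal P)$. It is also a minimizer among generalized regions, so Section 5 applies to $X=(G,0)$. Let $\Sigma=\overline{\partial^*G}$. We first study $\Sigma$ near the points where $e<0$, and then describe the components of $G$.

We use Tamanini's theorem [24] in the following form. Let $0<\alpha<1$. Suppose that a planar set $E$ satisfies $P(E;B_r)\le P(E';B_r)+Cr^{1+\alpha}$ for all small disks $B_r$ in an open set and all $E'$ with $E'\triangle E\Subset B_r$. Then, in this open set, $\overline{\partial^*E}$ is locally a $\mathcal C^{1,\alpha/2}$ curve with $E$ on one side.

**Proposition 6.1.** *If $x\in\Sigma$ and $e(x)<0$, then near $x$ the set $\Sigma$ is a $\mathcal C^{1,\alpha}$ curve for some $\alpha>0$, with $G$ on one side.*

*Proof.* *Step 1: We prove a density estimate.* Let $\eta\in(0,1)$. By (5.6), there is $\delta>0$ such that $t^U\le\overline t^U\le t(x)+\eta$ on $\overline D\cap U$ for all $U\subset B_\delta(x)$. Lemma 3.2 (v) then gives
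$$\int_Ut^Ud\rho\le(t(x)+\eta)^2\,\mathrm{Cap}(G\cap U).$$
If $t(x)=0$, this bounds $\int_Uq^Ud\sigma$ by $\eta^2\mathrm{Cap}(G\cap U)$.

If $t(x)>0$, set $c_1=u(x)/t(x)$ and $c_2=q(x)/t(x)$. Apply Lemma 3.3 to the four functions $\eta t\pm(u-c_1t)$ and $\eta t\pm(q-c_2t)$, and then use Lemma 3.2 (iv). After decreasing $\delta$, we obtain
$$|\sigma-c_1\rho|\le\eta\rho\quad\text{and}\quad|q^U-c_2t^U|\le\eta t^U\quad\text{in }B_\delta(x).$$
In both cases,
$$\int_Uq^Ud\sigma\le\big((u(x)q(x))^++C\eta\big)\mathrm{Cap}(G\cap U).$$
Moreover $\rho(U)^2\le C\delta\,\mathrm{Cap}(G\cap U)$. Since $u(x)q(x)<k(x)$, Lemmas 5.1 and 3.1 (i) give, for small $\eta$ and $\delta$, a constant $\vartheta<1$ such that
$$\Delta(U)\le\vartheta\,mP(G\cap U).$$

We take $U=B_r(y)$, with $y\in\Sigma\cap B_{\delta/2}(x)$ and $r<\delta/2$. By (3.3) and the isoperimetric inequality, for a.e. $r$,
$$c\,|G\cap B_r(y)|^{1/2}\le(1-\vartheta)P(G\cap B_r(y))\le2\mathcal H^1(G\cap\partial B_r(y))\le2\frac d{dr}|G\cap B_r(y)|.$$
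Hence $|G\cap B_r(y)|\ge cr^2$. This last argument parallels the density estimate of [21].

*Step 2: We show that $t$ decays near $\Sigma$.* Let $y$ be as above. At a.e. point of $G\cap B_h(y)$, one has $\overline t^{B_{4h}(y)}=N\rho_{B_{4h}(y)}$. We average over this set, and use Step 1 together with (5.4), (5.6) and (5.7). This gives
$$\overline t^{B_{4h}(y)}(y)\le C\varepsilon_y(h).$$
Since $t\ge0$, the left-hand side is at least $c\int_0^h\rho(B_s(y))s^{-2}ds$. The function
$$\Psi(h)=\int_0^h\frac{\rho(B_s(y))}{s^2}\,ds+\varepsilon_y(h)+h$$
therefore satisfies $\Psi\le C\varepsilon_y$, while $h\Psi'=\varepsilon_y$ by (5.5). Consequently, for some $\alpha\in(0,1)$ and uniformly in $y$,
$$t^{B_h(y)}(y)\le\overline t^{B_{4h}(y)}(y)\le C\Psi(h)\le Ch^\alpha.$$

*Step 3: We show that $G$ almost minimizes the contour.* Let $E\subset D$ have finite perimeter and coincide with $G$ outside $B=B_{\kappa h}(y)$. Let $\tilde\rho$ be the flux of $R_Et^0$. Erasing $E$ or $G$ in $B_h(y)$ gives the same region, so Lemma 3.2 (iv) yields
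$$\tilde\rho(B)+\rho(B)\le2h\,t^{B_h(y)}(y)\le Ch^{1+\alpha}.$$
As in (5.3), both $u_E$ and $u_G$ are within $Ch^{1+\alpha}$ of $u_{G\setminus B}$ in $L^2(\Omega)$. The minimality of $G$ then gives
$$P(G)\le P(E)+Ch^{1+\alpha}.$$

The restriction $E\subset D$ can be dropped. Indeed, the divergence theorem, applied to an extension of the conormal vector of $D$, gives $P(D)\le P(D\cup E)+C|E\setminus D|$. By submodularity of the perimeter, $P(E\cap D)\le P(E)+Ch^2$.

Balls that miss $\Sigma$ contain no contour, and any other ball lies in a ball of twice the radius centered on $\Sigma$. The inequality thus holds for all small balls near $x$. It implies $P(G;B_h(y))\le Ch$, so passing to isothermal coordinates adds only an error $O(h^2)$. Tamanini's theorem concludes the proof. ∎

*Proof of Theorem 2.2 (i) and (ii).* Let $Z=\Sigma\cap\{e=0\}$. By Proposition 5.2, $Z\subset G^{(0)}$. By Proposition 6.1, $G$ has density $1/2$ at all the points of $\Sigma$ near a point of $\Sigma\setminus Z$. Hence $Z$ is closed and $|G\cap\Sigma|=0$. We may therefore replace $G$ by the open set of points near which it has full measure, so that $\partial G=\Sigma$.

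Let $\omega$ be a component of $G$, and suppose that $z\in Z\cap\partial\omega$. Every small sphere centered at $z$ would then meet $\omega$ along an arc, in contradiction with (3.4) and Proposition 5.2. So $\partial\omega$ is a compact subset of $\Sigma\setminus Z$. Near each of its points, $G$ is one side of a $\mathcal C^{1,\alpha}$ curve and thus coincides with $\omega$. Since $\partial^*G=\Sigma\setminus Z$, this proves (i).

It also shows that $Z$ is exactly the set where components accumulate. As $e=-u_Gp_G-\pi m/(2\gamma)$, assertion (ii) follows from (5.11). ∎

## 7. Separation of the small components

This section proves Theorem 2.2 (iii). We show that two small components cannot be close, since they could otherwise be profitably replaced by one larger disk.

If $Z=\emptyset$, there are finitely many components. We thus fix $z\in Z$, and we assume as before that $u(z),q(z)>0$. Let $\eta>0$ be a small parameter. **Constants may depend on $z$, but not on $\eta$.**

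By (5.6), (5.8), (3.4) and Proposition 5.2, there is a ball $W=B_\delta(z)$, with $\delta L(\delta)\le\eta$, such that
$$\sigma,\tau\ge c\rho,\qquad\overline u^W\le u(z)+\eta,\qquad\overline q^W\le q(z)+\eta\qquad\text{on }\overline D\cap W,$$
and such that $\partial W$ misses the closure of every component. By (5.11), $\rho(\Sigma)=0$, so $\rho$ is carried by the components.

All the components considered below lie in $W$. For each of them, we fix a point $x_\omega\in\omega$ and set
$$a_\omega=P(\omega),\qquad d_\omega=\inf_{\omega'\ne\omega}|x_{\omega'}-x_\omega|,\qquad n_\omega(s)=\sum_{\omega'\ne\omega,\ |x_{\omega'}-x_\omega|<2s}a_{\omega'}.$$
Note that $\operatorname{diam}\omega\le a_\omega$. When $U$ is a neighborhood of $\overline\omega$ that meets no other component, we write $u^\omega$, $\mathcal B(\omega)$, and so on, in place of $u^U$, $\mathcal B(U)$.

### 7.1. Estimates for one component

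**Lemma 7.1.** *Every component satisfies*
$$ca_\omega\le\sigma(\omega)\le\rho(\omega)\le Ca_\omega,\qquad a_\omega\le C\eta\,d_\omega,\qquad\int_0^\infty\frac{n_\omega(s)}{s^2}\,ds\le C\eta.$$

*Proof.* By Lemma 3.2 (v), $\rho(\omega)\le C\,\mathrm{Cap}(\omega)\le C\min(a_\omega,\delta)$. The inequality $\mathcal B(\omega)\ge0$ then gives
$$(1-C\eta)\,ma_\omega\le(q(z)+\eta)\,\sigma(\omega).$$
Let $I=\int_{W\setminus\omega}(a_\omega+|y-x_\omega|)^{-1}d\rho(y)$. On $\omega$, we have
$$\overline u^\omega=\overline u^W-N\sigma_{W\setminus\omega}\le u(z)+\eta-cI.$$
Lemmas 3.2 (v) and 3.1 (i) thus give
$$k(z)\,\sigma(\omega)\le(1+C\eta)\,(u(z)+\eta-cI)^+\,ma_\omega.$$
Since $k(z)=u(z)q(z)$, these two bounds on $\sigma(\omega)$ force $I\le C\eta$. Hence
$$\sum_{\omega'\ne\omega}\frac{a_{\omega'}}{a_\omega+a_{\omega'}+|x_\omega-x_{\omega'}|}\le C\eta.$$
Exchanging the roles of $\omega$ and $\omega'$, we deduce first that $a_\omega+a_{\omega'}\le C\eta|x_\omega-x_{\omega'}|$. It follows that $\sum_{\omega'\ne\omega}a_{\omega'}/|x_\omega-x_{\omega'}|\le C\eta$, which is the last claim. ∎

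From now on, we work with components such that $x_\omega\in W':=B_{\eta\delta^2}(z)$. Since components accumulate at $z$, they satisfy
$$d_\omega\le|x_\omega-z|\le\eta\delta^2.$$
By Lemma 7.1, the rest of $G$ lies at distance at least $d_\omega/2$ from $\omega$.

Suppose that $G\cap U$ is a union of components, including $\omega$. Let $\phi$ be a positive potential bounded by $A$ on the closure of $G\setminus U$, and let $\beta$ be the flux of $R_{X^U}\phi$. Lemmas 3.2 (v) and 3.1 (i) and the subadditivity of capacity give
$$\beta(B_s(x_\omega))\le CA\,n_\omega(s)\quad\text{for }s\le\delta/2.$$
We use this in two ways.

- Take $\phi=t^0$. If $G\setminus U$ misses $B_{s_0}(x_\omega)$, then
$$\Lambda^U(x_\omega)\le C\int_{s_0}^\infty\frac{n_\omega(s)}{s^3}\,ds+\frac C{\delta^2}.\tag{7.1}$$
- Take $\phi=N\sigma_{\omega'}$ or $\phi=N\tau_{\omega'}$, where $\omega'\subset U$ and $x_{\omega'}\in W'$; the case $\omega'=\omega$ is allowed. Then $A\le Ca_{\omega'}/d_{\omega'}$, and $\beta$ has mass at most $Ca_{\omega'}$. Hence
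$$0\le(\phi-R_{X^U}\phi)(x_\omega)=N\beta(x_\omega)\le C\eta A+\frac{Ca_{\omega'}}\delta\le C\eta\,\frac{a_{\omega'}}{d_{\omega'}}.\tag{7.2}$$

The next lemma says that a small component barely pays for its contour.

**Lemma 7.2.** *Let $x_\omega\in W'$ and $\theta_\omega=a_\omega\big(\eta/d_\omega+L(a_\omega)\big)$. Then $u^\omega(x_\omega)\ge c$, $q^\omega(x_\omega)\ge c$, and*
$$e^\omega(x_\omega)\ge-C\theta_\omega,\qquad\int_\omega\overline q^\omega d\sigma-ma_\omega\le Ca_\omega\theta_\omega.$$

*Proof.* We drop the subscripts. By (7.1) and Lemma 7.1, $\Lambda^\omega(x)\le C\eta/d$. Since $\rho^\omega\ge\rho_{\omega^c}$, the oscillations of $\overline u^\omega$ and $\overline q^\omega$ on $\omega$ are at most $C\eta a/d$. Together with (7.2) and Lemma 3.2 (iii), this shows that, on $\omega$,
$$\overline u^\omega\le A:=u^\omega(x)+C\eta a/d,\qquad\overline q^\omega\le A':=q^\omega(x)+C\eta a/d.$$
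As $\sigma(\omega)\ge ca$, Lemma 3.2 (v) implies $A\ge c$, and so $u^\omega(x)\ge c$. Lemmas 3.2 (v) and 3.1 (i) then give
$$0\le\mathcal B(\omega)\le\int_\omega\overline q^\omega d\sigma-ma+C_0\rho(\omega)^2\le\frac{\sigma(\omega)}A\big(e^\omega(x)+C\theta\big).\tag{7.3}$$
This proves the lower bound on $e^\omega(x)$. Since $\theta\le C\eta$, it also gives $q^\omega(x)\ge c$.

If $e^\omega(x)\ge0$, apply (5.1) with $r=Ka$, where $K$ is a large constant and $\eta$ is small enough that $8r\le d/2$. We obtain
$$cKa\,e^\omega(x)\le Ca\,e^\omega(x)+CK^2a\,\theta.$$
So $e^\omega(x)\le C\theta$ in all cases, and (7.3) yields the last claim. ∎

### 7.2. Merging two components

We write $x_i,a_i,d_i,n_i$ for the quantities attached to a component $\omega_i$.

**Lemma 7.3.** *Let $\omega_1\ne\omega_2$ be components with $x_1,x_2\in W'$, and let $d=|x_1-x_2|$. Assume that*
$$a_2\le a_1,\qquad d\le4d_1,\qquad\frac{a_2}{d_2}\le\frac{4a_1}d,\qquad n_2(s)\le C\frac{a_1s^2}{d^2}\ \text{ for }s\le\frac d8.$$
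*If $\eta$ is small enough, then $d\,L(a_1)\ge c$.*

*Proof.* Set $\theta=a_1(\eta/d+L(a_1))$, so that $\theta_{\omega_1},\theta_{\omega_2}\le C\theta$. Let $r=Ka_1$, where $K$ is large and $\eta$ is small depending on $K$. In particular, $16r\le d/8$.

*Step 1: We erase both components.* Apart from $\omega_2$, the components that meet $B_{16r}(x_2)$ have a total contour of at most
$$n_2(16r)\le CK^2\eta\,a_1^2/d\le a_1.$$
We can thus find $h\in(8r,16r)$ such that $\partial B_h(x_2)$ meets no component. Let $U$ be the union of $B_h(x_2)$ and of a small neighborhood of $\overline{\omega_1}$. Then $G\cap U=\omega_1\cup\omega_2\cup G'$, where $G'$ is a union of components with $\rho(G')\le CK^2a_1\theta$.

We have $\Delta(U)\ge m(a_1+a_2)$ and $\rho(U)\le Ca_1$. Moreover,
$$q^U\le\overline q^U=\overline q^{\omega_1}+N\tau_{\omega_2}+N\tau_{G'}=\overline q^{\omega_2}+N\tau_{\omega_1}+N\tau_{G'}.$$
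In $\int_Uq^Ud\sigma$, the cross terms between $\omega_1$ and $\omega_2$ contribute at most $Ca_1^2/d$. The terms involving $G'$ contribute at most $C\rho(G')$, because $N$ is symmetric and $N\rho$ is bounded. By Lemma 7.2,
$$\mathcal B(U)\le Ca_1^2/d+CK^2a_1\theta.$$

*Step 2: We estimate the fields at $x_2$.* By (7.1), Lemma 7.1 and the assumption on $n_2$,
$$\Lambda^U(x_2)\le C\frac{a_1}{d^2}\log\frac d{a_1}+\frac{C\eta}d\le\frac{C\sqrt\eta}d.$$
Lemma 3.2 (i), (iii) and (iv) give
$$u^U\ge u+R_{X^U}N\sigma_{\omega_2}+R_{X^U}N\sigma_{\omega_1}\ge u^{\omega_2}+R_{X^U}N\sigma_{\omega_1},$$
and similarly $q^U\ge q^{\omega_2}$. By (3.1) and (7.2), $R_{X^U}N\sigma_{\omega_1}(x_2)\ge ca_1/d$. Lemma 7.2 now yields
$$e^U(x_2)\ge ca_1/d-C\theta.$$

*Step 3: We insert a disk at $x_2$.* After division by $a_1^2$, inequality (5.1) becomes
$$\frac{cK}d\le\frac Cd+CK^2\Big(\frac{\sqrt\eta}d+L(a_1)\Big).$$
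Choosing first $K$ large and then $\eta$ small, we obtain $1/d\le CL(a_1)$. ∎

### 7.3. Proof of Theorem 2.2 (iii)

*Step 1: We select a component.* Call $\omega'$ a *successor* of $\omega$ if
$$|x_{\omega'}-x_\omega|\le3d_\omega,\qquad d_{\omega'}\le d_\omega/2,\qquad a_{\omega'}/d_{\omega'}^2\ge a_\omega/d_\omega^2.$$
Start from any $\omega$ with $|x_\omega-z|<\eta\delta^2/20$, and pass to a successor as long as possible. The marked points stay within $6d_\omega$ of $x_\omega$.

This process stops. Otherwise, the marked points $x_i$ of the successive components would converge to some $z'\in Z$, with $|x_i-z'|\le6d_i\to0$. We would then have
$$\rho(B_{7d_i}(z'))\ge ca_i\ge c\,(a_\omega/d_\omega^2)\,d_i^2,$$
which contradicts Proposition 5.2.

We now denote the last component by $\omega_1$. It has no successor, and it satisfies $d_1\le d_\omega$ and $a_1/d_1^2\ge a_\omega/d_\omega^2$.

*Step 2: We prove that $d_1L(a_1)\ge c$.* Choose $\omega_2\ne\omega_1$ with $d=|x_1-x_2|\le2d_1$. Both $x_1$ and $x_2$ lie in $W'$.

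Let $s\le d/8$, and let $\omega'$ be a component counted in $n_2(s)$. Then $d_{\omega'}<2s\le d_1/2$ and $|x_{\omega'}-x_1|\le3d_1$. As $\omega'$ is not a successor of $\omega_1$, we have $a_{\omega'}\le a_1d_{\omega'}^2/d_1^2$. The balls $B_{d_{\omega'}/2}(x_{\omega'})$ are disjoint, centered on $\partial\Omega$, and contained in $B_{3s}(x_2)$. Comparing areas gives
$$n_2(s)\le Ca_1s^2/d^2.$$

Since $\omega_2$ is not a successor either, $d_2>d_1/2$ or $a_2/d_2^2<a_1/d_1^2$. We distinguish two cases.

- If $a_2\le a_1$, this alternative implies $a_2/d_2\le2a_1/d_1\le4a_1/d$. So Lemma 7.3 applies.
- If $a_2>a_1$, then $d_2>d_1/2$, whence $d\le4d_2$. Moreover $a_1/d_1\le2a_2/d$, and $n_1(s)=0$ for $s\le d/8$. Lemma 7.3 applies with the indices exchanged, and $dL(a_1)\ge dL(a_2)\ge c$.

In both cases, $d_1L(a_1)\ge c$.

*Step 3: We count the components.* In the flat case, Step 2 reads $d_1\ge c$. This contradicts $d_1\le\eta\delta^2$ for small $\eta$. Hence $Z=\emptyset$, and there are finitely many components.

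In general, Step 2 reads $a_1\le e^{-c/d_1}$. The function $s\mapsto s^{-2}e^{-c/s}$ is increasing near $0$, so
$$\frac{a_\omega}{d_\omega^2}\le\frac{a_1}{d_1^2}\le\frac{e^{-c/d_\omega}}{d_\omega^2}.$$
Thus every component close to $z$ satisfies $d_\omega\ge c/\log(1/a_\omega)$. Since the balls $B_{d_\omega/2}(x_\omega)$ are disjoint, at most $C\log^2(1/r)$ of these components have a contour longer than $r$.

The compact set $Z$ is covered by finitely many such neighborhoods, and only finitely many components are not accounted for by them. Therefore, for small $r$, at most $C\log^2(1/r)$ components of $G$ have a contour longer than $r$. This is equivalent to $\mathrm{Cont}(G_i)\le Ce^{-c\sqrt i}$. ∎

## 8. Conclusion and perspectives

For the three-dimensional conductivity equation, the contour penalization used in [5] leads to a well-posed problem. Optimal regions exist, their components are regular, and only $O(\log^2(1/r))$ of them are visible at resolution $r$. The reason is an instability of homogenized designs, since a bound on the contour alone gives neither compactness nor existence.

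Two questions remain open. First, we do not know whether an optimal region on a curved boundary can actually have infinitely many components. The only obstruction in our proof is the logarithmic term in (3.2). Second, our arguments rely on the maximum principle and on the optimality of the disk in (3.5), so they do not cover the linear elasticity system. There, a first step would be to optimize the polarization tensor of [5] among planar patches with a given contour.
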